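\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\CF}{\mathcal F}
\newcommand{\MI}{\mathsf I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{Balanced Randomization of Langevin Monte Carlo: Optimal Pathwise Error Bounds with Square-Root Dependence on the Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for Langevin algorithms often rest on a comparison with the diffusion driven by the same Brownian motion. We study how many gradient evaluations such a pathwise approximation requires. For potentials on $\R^d$ with $-I\preceq\nabla^2U\preceq LI$ and no further smoothness, we construct a randomized Langevin Monte Carlo algorithm with $O(\log^2L)$ evaluations per step and root mean-square error $O(\sqrt{Ld}\,h+\sqrt d\,(Lh)^{3/2})$. Under strong convexity the bound is uniform in time. The leading term of earlier bounds is at least linear in $L$, and we show that the Euler and randomized splitting schemes do incur the factor $L$. Conversely, for $d\ge5$, every adaptive randomized algorithm with $N\ge L^2$ evaluations has worst-case error $\Omega(\sqrt{Ld}/N)$, even if it knows the whole Brownian path. The optimal cost of accuracy $\epsilon\lesssim\sqrt d\,L^{-3/2}$ is therefore $\sqrt{Ld}/\epsilon$, up to a factor $\log^2L$. When the local Lipschitz constant of the gradient grows like $|x|^\gamma$, the same method lowers the factor $d^{(11\gamma+2)/4}$ in the finite-time bound of Wang and Yang to $d^{(\gamma+2)/4}$, up to logarithms.
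\end{abstract}

\noindent\textbf{Keywords:} Langevin dynamics, randomized quadrature, strong approximation, stiffness, query complexity.

\noindent\textbf{MSC Classification:} 60H35, 65C30, 65Y20.

\section{Introduction}

Many algorithms for sampling a distribution $\pi(\dd x)\propto e^{-U(x)}\dd x$ on $\R^d$, with $d$ large, are discretizations of the Langevin diffusion
\begin{equation}\label{eq:sde}
\dd X_t=-\nabla U(X_t)\,\dd t+\sqrt2\,\dd W_t,\qquad X_0=x_0 .
\end{equation}
The simplest is Langevin Monte Carlo (LMC). With stepsize $h$ and $t_n=nh$, it reads
\[
Y_{n+1}=Y_n-h\nabla U(Y_n)+\sqrt2\,(W_{t_{n+1}}-W_{t_n}).
\]
The \emph{pathwise} (or strong) error of a scheme is $(\E|Y_n-X_{t_n}|^2)^{1/2}$. It bounds the error in the Wasserstein distance $\mathcal W_2$, and it controls the level variances of multilevel Monte Carlo \cite{Giles}. We study its dependence on the number of gradient evaluations, the dimension and the stiffness. Space and time are scaled so that $-I\preceq\nabla^2U\preceq LI$, or $I\preceq\nabla^2U\preceq LI$ in the strongly log-concave case. In the latter case $L$ is the condition number.

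\subsection{Randomized algorithms and their pathwise error}

Let $\tau_n$ be independent and uniform on $(0,1)$, and consider
\begin{equation}\label{eq:rlmc}
Y_{n+1}=Y_n-h\nabla U\Big(Y_n-\iota\,\tau_nh\nabla U(Y_n)+\sqrt2(W_{t_n+\tau_nh}-W_{t_n})\Big)+\sqrt2(W_{t_{n+1}}-W_{t_n}).
\end{equation}
For $\iota=1$ this is the randomized LMC (RLMC) of Shen and Lee \cite{SL}. For $\iota=0$ it is the randomized splitting LMC (RSLMC) of Wang and Yang \cite{WY}, which uses one gradient per step. Wang and Yang proved that both have pathwise error $O(\sqrt d\,h)$ on bounded time intervals when the gradient is merely Lipschitz, with a constant exponential in $L$. Their sampling guarantees under a log-Sobolev inequality are deduced from this estimate.

Under strong log-concavity, synchronous coupling shows that RLMC reaches accuracy $\epsilon$ in $\widetilde O(L\sqrt d/\epsilon+L^{4/3}d^{1/3}\epsilon^{-2/3})$ steps \cite{YKD}. Pedrotti and Whalley \cite{PW} showed that the $\mathcal W_2$-bias of LMC itself is at most $6L\sqrt d\,h$. The leading term is linear in $L$ in both results. Stabilized explicit methods have a stability threshold that scales like $\sqrt L$ on linear problems \cite{AAV}. For nonlinear stiff equations, however, stability does not imply accuracy, and even implicit schemes can give the wrong slow dynamics \cite{LAE}. This leads to the first question.

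\medskip
\noindent\textbf{(Q1).} \emph{Without further smoothness, can the factor $L$ in the error $L\sqrt d\,h$ be reduced?}
\medskip

If only the law of the output matters, the rate $\sqrt d\,h$ is no barrier. Higher orders in $\mathcal W_2$ are proved in \cite{SN,CCLZ}, rejection sampling on path space is developed in \cite{CCRZ}, and $\pi$ can be sampled with a number of queries subpolynomial in $d$ \cite{OAI,Guo}. These guarantees do not concern the solution driven by a prescribed Brownian path. For that problem, the classical lower bounds limit the number of observations of $W$ \cite{CC,MG}. The work closest to ours is that of Cao, Lu and Wang \cite{CLW}, who found the optimal rate $\sqrt d\,N^{-3/2}$ for underdamped dynamics with $N$ queries to the gradient and the noise, at fixed condition number. In the applications that motivate \cite{WY}, gradients are expensive and Gaussian variables are cheap.

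\medskip
\noindent\textbf{(Q2).} \emph{What is the smallest pathwise error attainable for \eqref{eq:sde} with $N$ gradient evaluations, when the Brownian path is free?}
\medskip

Wang and Yang also treated gradients whose local Lipschitz constant grows like $|x|^\gamma$; see \cite{LN} for tamed randomized schemes in this setting. For $h\le d^{-\gamma}$, their projected algorithms have error $O(d^{(11\gamma+2)/4}h)$. For the double-well potential this is $O(d^6h)$.

\medskip
\noindent\textbf{(Q3).} \emph{How far can this dimension dependence be lowered?}

\subsection{Contributions of this work}

\begin{itemize}
\item We introduce a balanced randomized LMC (BRLMC) with $O(\log^2L)$ gradients per step and pathwise error $O(\sqrt{Ld}\,h+\sqrt d(Lh)^{3/2})$ (Theorem~\ref{thm:upper}). To our knowledge, this is the first pathwise bound for general nonlinear potentials whose leading term grows like $\sqrt L$. No such bound holds for LMC or RSLMC (Proposition~\ref{prop:euler}).
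\item We prove the lower bound $\Omega(\sqrt{Ld}/N)$ for all adaptive randomized algorithms that know $W$ (Theorem~\ref{thm:lower}). For small $\epsilon$ this determines the complexity jointly in $d$, $L$ and $\epsilon$, up to $\log^2L$ (Corollary~\ref{cor:complexity}). It also shows that the finite-time rate of \cite{WY} is optimal when $L$ is fixed.
\item For superlinear gradients we obtain the error $\widetilde O(d^{(\gamma+2)/4}h)$, under essentially the stepsize restriction of \cite{WY} (Theorem~\ref{thm:super}). For the double-well potential this is $\widetilde O(dh)$.
\end{itemize}

Section~\ref{sec:prelim} contains notation and estimates for the diffusion. Section~\ref{sec:main} states the results, which are proved in Sections~\ref{sec:upper}--\ref{sec:super}. Section~\ref{sec:end} lists what remains open.

\section{The Langevin dynamics without log-concavity}\label{sec:prelim}

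\subsection{Notation}

We write $g=\nabla U$ and $H=\nabla^2U$. The Euclidean norm is $|\cdot|$, and $\|\xi\|=(\E|\xi|^2)^{1/2}$. For matrices, $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Relative entropy is $\KL$, mutual information is $\MI(\cdot\,;\cdot)$, and $\mathcal I(\rho)=4\int|\nabla\sqrt\rho|^2$ is the Fisher information of a density. Unless stated otherwise, $c,C>0$ are universal constants and $C_T$ depends only on $T$. The initial value is independent of $W$, and
\[
D:=d+\|x_0\|^2+|g(0)|^2<\infty .
\]
Under the conditions of \cite{WY} one has $D=O(d)$.

\subsection{Moment and Fisher information bounds}

\begin{assumption}\label{ass:lip}
For some $L\ge3$, the functions $U+\frac12|x|^2$ and $\frac L2|x|^2-U$ are convex.
\end{assumption}

Thus $g$ is $L$-Lipschitz and $-g$ is one-sided Lipschitz with constant $1$. Every symmetric matrix $H$ with $-I\preceq H\preceq LI$ satisfies
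\begin{equation}\label{eq:H2}
H^2\preceq L(H+I)+I .
\end{equation}
Applying this to the average of the Hessian over a segment, after mollification if necessary, gives
\begin{equation}\label{eq:coco}
\langle g(x)-g(y),x-y\rangle\ge L^{-1}|g(x)-g(y)|^2-2|x-y|^2 .
\end{equation}

\begin{proposition}\label{prop:apriori}
Let Assumption~\ref{ass:lip} hold and let $Lh\le1$. Then
\begin{gather}
\sup_{t\le T}\|X_t\|^2\le C_TD,\qquad h\sum_{t_n\le T}\|g(X_{t_n})\|^2\le C_TLD,\label{eq:mom}\\
\sup_{0\le r\le h}\|X_{t_n+r}-X_{t_n}\|^2\le C\big(hd+h^2\|g(X_{t_n})\|^2\big).\label{eq:incr}
\end{gather}
For $t\ge1/L$, the density $\rho_t$ of $X_t$ satisfies $\mathcal I(\rho_t)\le4Ld$.
\end{proposition}

\begin{proof}
By It\^o's formula and \eqref{eq:coco},
\[
\tfrac{\dd}{\dd t}\|X_t\|^2\le2d+|g(0)|^2+5\|X_t\|^2-\tfrac2L\|g(X_t)-g(0)\|^2 .
\]
This gives the first bound in \eqref{eq:mom} and $\int_0^{T+1}\|g(X_t)\|^2\dd t\le C_TLD$. For $0\le r\le h$,
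\[
\|g(X_{t_n})\|^2\le2\|g(X_{t_n+r})\|^2+2L^2\Big(4hd+2h\int_{t_n}^{t_{n+1}}\|g(X_t)\|^2\dd t\Big).
\]
Integrate in $r$ and sum over $n$ to get the second bound. Gr\"onwall's inequality gives \eqref{eq:incr}.

For the last claim we use the shift coupling of \cite{FYW}. Fix $v\in\R^d$. On $[t-1/L,t]$, the process $X_r+(1-L(t-r))v$ solves \eqref{eq:sde} with an additional adapted drift of norm at most $2L|v|$. By Girsanov's theorem,
\[
\int\big|\sqrt{\rho_t(x-v)}-\sqrt{\rho_t(x)}\big|^2\dd x\le\KL\big(\rho_t(\cdot-v)\,\|\,\rho_t\big)\le L|v|^2 .
\]
Hence $\int|\partial_j\sqrt{\rho_t}|^2\le L$ for every coordinate $j$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Non-asymptotic error bounds for balanced randomized Langevin Monte Carlo}

We replace the single random time in RLMC by a random quadrature rule that is unbiased, has positive weights and is exact on piecewise polynomials. Unbiased rules with polynomial exactness are classical \cite{Haber}. The construction below adapts the cube method for balanced sampling \cite{DT}.

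\begin{lemma}\label{lem:rule}
Let $\Lambda$ be a compact interval and $k\ge1$. There is a random nonnegative measure $\nu_\Lambda$ on $\Lambda$ with at most $k$ atoms such that $\E\nu_\Lambda=\Leb|_\Lambda$ and, almost surely, $\int p\,\dd\nu_\Lambda=\int_\Lambda p(s)\,\dd s$ for all polynomials $p$ of degree less than $k$.
\end{lemma}

\begin{proof}
Start from $\Leb|_\Lambda$. At stage $j$, the measure is a nonnegative combination of the uniform laws on at most $k$ dyadic subintervals of generation $j$. Bisect these intervals, and let $a$ be the new coefficient vector. If more than $k$ coefficients are positive, choose a vector $z\ne0$, supported on them, that annihilates the moments of orders $0,\dots,k-1$. Since $\sum_iz_i=0$, the set $\{r:a+rz\ge0\}$ is a compact interval with $0$ in its interior. Move to one of its endpoints, with probabilities chosen so that $\E r=0$. This removes at least one coefficient. Repeat until at most $k$ remain.

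The stages form a measure-valued martingale of constant mass, which converges weakly almost surely. Its limit has the stated properties.
\end{proof}

Let $k=\lceil\log_4L\rceil$. We divide $[0,1]$ into \emph{cells} that shrink geometrically towards both ends, as in $hp$-quadrature \cite{Schwab}. The cells in $[0,\frac12]$ are $[0,4^{-k}]$ and the sixteen equal parts of each interval $[2^{-j-1},2^{-j}]$, $1\le j\le2k-1$. The cells in $[\frac12,1]$ are their mirror images. Let $\nu=\sum_\Lambda\nu_\Lambda$, summed over the cells. Let $\nu_0,\nu_1,\dots$ be independent copies of $\nu$, independent of $(x_0,W)$. Drawing them requires no access to $U$.

For $Lh\le\frac1{16}$, put
\[
w=16L^2h^2,\qquad \mu_n=w\,\delta_0+(1-w)\,\nu_n .
\]
The BRLMC algorithm starts from $Y_0=x_0$ and is defined by
\begin{equation}\label{eq:brlmc}
\begin{aligned}
Y_{n,s}&=Y_n-sh\,g(Y_n)+\sqrt2\,(W_{t_n+sh}-W_{t_n}),\\
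Y_{n+1}&=Y_n-h\int g(Y_{n,s})\,\mu_n(\dd s)+\sqrt2\,(W_{t_{n+1}}-W_{t_n}).
\end{aligned}
\end{equation}
A step uses at most $64k^2=O(\log^2L)$ gradients. Replacing $\mu_n$ by $\delta_{\tau_n}$ would give RLMC.

\begin{theorem}[Main result for BRLMC]\label{thm:upper}
Let Assumption~\ref{ass:lip} hold and let $Lh\le\frac1{16}$. Then
\begin{equation}\label{eq:main}
\max_{t_n\le T}\|Y_n-X_{t_n}\|\le C_T\sqrt D\,\Big(\sqrt L\,h+(Lh)^{3/2}\Big).
\end{equation}
If in addition $U-\frac12|x|^2$ is convex and $Lh\le c$, the bound holds for all $n\ge0$ with a universal constant.
\end{theorem}

For $h\le L^{-2}$, the right side of \eqref{eq:main} is at most $2C_T\sqrt{LD}\,h$.

\subsection{Lower bounds and the optimal complexity}

Let $x_0=0$. An \emph{$N$-query algorithm} is given $d$, $L$, the entire path $(W_t)_{t\le1}$ and independent random bits. It chooses at most $N$ points adaptively, and at each point it receives the value of $U$ and all derivatives that exist there. It then returns an estimate $\widehat X$ of $X_1$. Its computations are arbitrary measurable operations.

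\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
For each integer $q\ge3$ there is $c_q>0$ with the following property. Let $d\ge q+1$, $L\ge3$ and $N\ge L^{q/(q-2)}$. For every $N$-query algorithm there is a smooth $U$ with $I\preceq\nabla^2U\preceq LI$ and $g(0)=0$ such that
\[
\|\widehat X-X_1\|\ge c_q\frac{\sqrt{Ld}}N .
\]
\end{theorem}

Let $N_*(\epsilon)$ be the least $N$ for which some $N$-query algorithm has $\|\widehat X-X_1\|\le\epsilon$ for all $U$ satisfying Assumption~\ref{ass:lip} and $g(0)=0$.

\begin{corollary}\label{cor:complexity}
For $0<\epsilon\le\sqrt d$, one has $N_*(\epsilon)\le C\big(\sqrt{Ld}/\epsilon+Ld^{1/3}\epsilon^{-2/3}\big)\log^2L$. If $d\ge5$ and $\epsilon\le c\sqrt d\,L^{-3/2}$, then
\[
c\,\frac{\sqrt{Ld}}\epsilon\le N_*(\epsilon)\le C\,\frac{\sqrt{Ld}}\epsilon\,\log^2L .
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with $D=d$ and $1/h$ an integer. For the lower bound, apply Theorem~\ref{thm:lower} with $q=4$ and $N=\max\{N_*(\epsilon),\lceil L^2\rceil\}$. It gives $N\ge c_4\sqrt{Ld}/\epsilon$. For small $c$ this exceeds $\lceil L^2\rceil$, so $N=N_*(\epsilon)$.
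\end{proof}

The two schemes with one gradient per step are worse than BRLMC by a factor $\sqrt L$, even for smooth potentials and in the mean.

\begin{proposition}\label{prop:euler}
For $d\ge2$ and $L\ge3$ there is a smooth $U$ with $I\preceq\nabla^2U\preceq LI$ and $|g(0)|\le\sqrt d$ such that LMC and RSLMC, started at $0$, both satisfy
\[
\lim_{n\to\infty}|\E Y_n-\E X_{t_n}|\ge cL\sqrt d\,h\qquad\text{for all }h\le h_0(L).
\]
\end{proposition}

Table~\ref{tab} compares these results with earlier bounds.

\begin{table}[ht]
\centering\small
\caption{Gradient evaluations needed for accuracy $\epsilon$, without logarithmic factors.}\label{tab}
\begin{tabular}{lllll}
\toprule
&Algorithm&Error&Evaluations&Log-concavity\\
\midrule
\cite{YKD}&RLMC&$\mathcal W_2$&$L\sqrt d/\epsilon+L^{4/3}d^{1/3}\epsilon^{-2/3}$&Yes\\
\cite{PW}&LMC&$\mathcal W_2$&$L\sqrt d/\epsilon$&Yes\\
\cite{WY}&RLMC, RSLMC&pathwise&$e^{O(L)}\sqrt d/\epsilon$&No\\
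This work&BRLMC&pathwise&$\sqrt{Ld}/\epsilon+Ld^{1/3}\epsilon^{-2/3}$&No\\
This work&any&pathwise&$\Omega(\sqrt{Ld}/\epsilon)$ for small $\epsilon$&Yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Non-asymptotic error bounds for a modified algorithm}

\begin{assumption}\label{ass:poly}
The function $U+\frac12|x|^2$ is convex and differentiable. The initial value is deterministic, with $|x_0|^2+|g(0)|^2\le\sigma_0d$. For some $L_2,\gamma>0$,
\[
|g(x)-g(y)|\le L_2(1+|x|^\gamma+|y|^\gamma)\,|x-y|,\qquad x,y\in\R^d .
\]
\end{assumption}

For $h<1$ and $K>0$, set
\[
d_h=d+\log(1/h),\qquad R=K\sqrt{d_h},\qquad L=16+L_2\big(1+2(3R)^\gamma\big).
\]
The \emph{stopped} BRLMC runs \eqref{eq:brlmc} with this $L$. As soon as an evaluation point or a new iterate leaves the ball $B_R=\{|x|\le R\}$, it sets the new iterate and all later ones to $0$.

\begin{theorem}[Main result for stopped BRLMC]\label{thm:super}
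Let Assumption~\ref{ass:poly} hold. There are constants $K=K(T,\sigma_0)$ and $C=C(T,\sigma_0,L_2,\gamma)$ such that, if $h\le L^{-2}$, the stopped algorithm satisfies
\[
\max_{t_n\le T}\|Y_n-X_{t_n}\|\le C\,d_h^{\gamma/4}\sqrt d\,h .
\]
\end{theorem}

Up to a constant, the stepsize condition is $h\le d_h^{-\gamma}$. When $\log(1/h)\le d$, the error is $O(d^{(\gamma+2)/4}h)$.

\subsection{Technical overview}

One step makes a centered error of size $Lh^{3/2}\sqrt d$. Adding these errors in mean square gives $L\sqrt d\,h$. The gain comes from the fact that a single Hessian both creates the error and damps it. Roughly, the error of step $n$ is $h^{3/2}H_n\xi_n$ with $\xi_n$ Gaussian, and it is carried to the final time by a product $J_{n+1}$ of Jacobians. An energy inequality gives $h\sum_n\|J_{n+1}H_n\|_F^2\lesssim Ld$, in place of $L^2d$. The difficulty is that $J_{n+1}$ depends on $\xi_n$, and we have no third derivative of $U$ with which to control this dependence.

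\medskip
\noindent\textbf{Step 1.} We show that averaging out the Brownian bridges inside the steps moves the chain by $O(\sqrt{Ld}\,h+\sqrt d\,L^2h^2)$ (Proposition~\ref{prop:bridge}). The local errors are split into a backward martingale difference and a small forward martingale difference, in the spirit of Lyons and Zheng \cite{LZ}. Conditioning a local error on the endpoint of the step is also used in \cite{CCLZ}. We control the dependence of $J_{n+1}$ on $\xi_n$ by mutual information, a device known from adaptive data analysis \cite{RZ}.

\medskip
\noindent\textbf{Step 2.} We compare the diffusion with the chain that uses the mean rule $\E\mu_n$ (Proposition~\ref{prop:pred}).

\medskip
\noindent\textbf{Step 3.} After the bridges have been averaged out, the integrand is close to an analytic function of $s$ with values in an $L^2$ space. The balanced rule therefore has small variance (Proposition~\ref{prop:quad}).

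\medskip
\noindent\textbf{Step 4.} For the lower bound we hide independent signs along the trajectory of a fast variable, following Bakhvalov's method for quadrature \cite{Bak}. Convexity allows these signs to act on a slow variable with strength $\sqrt L$.

\section{Proofs of main results for balanced randomized Langevin Monte Carlo}\label{sec:upper}

In this section Assumption~\ref{ass:lip} holds and $Lh\le\frac1{16}$. Gaussian mollification preserves the assumption and approximates $g$ uniformly. Both \eqref{eq:sde} and \eqref{eq:brlmc} are stable under this approximation. We may therefore assume that $U$ is smooth, with bounded derivatives of every order at least two.

Write $W_{t_n+sh}-W_{t_n}=\sqrt h\,(sZ_n+\beta_n(s))$ for $0\le s\le1$. Here $Z_n$ is standard Gaussian and $\beta_n$ is an independent standard Brownian bridge. Let $\CF_n$ be generated by $x_0$ and $(Z_j,\beta_j,\mu_j)_{j<n}$. Define
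\begin{align*}
Q_s(x,z,\beta)&=x-sh\,g(x)+\sqrt{2h}\,(sz+\beta(s)),&\psi_s(x,z)&=\E_\beta\,g(Q_s(x,z,\beta)),\\
\Psi_\mu(x,z,\beta)&=x+\sqrt{2h}\,z-h\int g(Q_s(x,z,\beta))\,\mu(\dd s),&\bar\Psi_\mu(x,z)&=\E_\beta\,\Psi_\mu(x,z,\beta).
\end{align*}
A probability measure $\mu$ on $[0,1]$ is \emph{admissible} if $\mu(\{0\})\ge w$. Put $\mu_*=\E\mu_n=w\delta_0+(1-w)\Leb$. We use four chains, all started at $x_0$:
\begin{align*}
Y_{n+1}&=\Psi_{\mu_n}(Y_n,Z_n,\beta_n),&\bar Y_{n+1}&=\bar\Psi_{\mu_n}(\bar Y_n,Z_n),\\
Y^*_{n+1}&=\Psi_{\mu_*}(Y^*_n,Z_n,\beta_n),&\bar Y^*_{n+1}&=\bar\Psi_{\mu_*}(\bar Y^*_n,Z_n).
\end{align*}
The first of these is BRLMC.

\subsection{Auxiliary lemmas}

Since $Q_0=x$, the Jacobians in $x$ of $\Psi_\mu$ and of its averages over the bridge have the form treated in the next lemma.

\begin{lemma}\label{lem:jac}
Let $\mu$ be admissible, and let $(H_s)$ be a measurable family of symmetric matrices with $-I\preceq H_s\preceq LI$. Put
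\[
A=I-h\int H_s(I-shH_0)\,\mu(\dd s),\qquad S=\int(H_s+I)\,\mu(\dd s)\succeq0 .
\]
Then $AA^{\top}\preceq(1+6h)I-hS$ and $\|2A-I\|_\op^2\le1+6h$.
\end{lemma}

\begin{proof}
Let $|v|=1$. Put $a=\langle v,Sv\rangle$, $b^2=\int|H_sv|^2\mu(\dd s)$ and $p=(A-I)^\top v$. By \eqref{eq:H2}, $b^2\le L(a+1)$. Admissibility gives $|H_0v|\le b/(4Lh)$. Hence
\[
\langle v,p\rangle\le-h(a-1)+h^2|H_0v|\,b\le h\big(\tfrac54-\tfrac34a\big),\qquad |p|^2\le4h^2b^2\le\tfrac h4(a+1).
\]
It follows that $|v+p|^2\le1+h(\frac{11}4-\frac54a)$ and $|v+2p|^2\le1+h(6-2a)$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $V_0=0$ and $V_{n+1}=A_nV_n+M_n$. Suppose that $A_n,M_n$ are $\CF_{n+1}$-measurable, $\|2A_n-I\|_\op^2\le1+6h$ and $\E[M_n\mid\CF_n]=0$. Then $\|V_m\|^2\le C_T\sum_{n<m}\|M_n\|^2$ for $t_m\le T$.
\end{lemma}

\begin{proof}
By the parallelogram identity, $|A_nv|^2+|(A_n-I)v|^2\le(1+3h)|v|^2$. Since $\E\langle V_n,M_n\rangle=0$,
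\[
\|V_{n+1}\|^2=\|A_nV_n\|^2+2\E\langle(A_n-I)V_n,M_n\rangle+\|M_n\|^2\le(1+3h)\|V_n\|^2+2\|M_n\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gauss}
\textup{(a)} Let $\zeta\sim\mathcal N(0,rI)$, and let $f:\R^d\to\R^d$ be $C^1$ and $\ell$-Lipschitz with $\ell\le\frac12$. Then
\[
\KL\big(\mathrm{Law}(\zeta+f(\zeta))\,\|\,\mathcal N(0,rI)\big)\le\frac{\|f(\zeta)\|^2}{2r}+\ell^2d .
\]
\textup{(b)} Let $\xi$ be standard Gaussian, let $\Xi$ be any random element, and let $B$ be a $\Xi$-measurable matrix with $\|B\|_\op\le b$. Then
\[
\|\E[\xi\mid\Xi]\|^2\le2\,\MI(\xi;\Xi),\qquad\|B\xi\|^2\le2\,\E\|B\|_F^2+4b^2\,\MI(\xi;\Xi).
\]
\end{lemma}

\begin{proof}
(a) By change of variables and Gaussian integration by parts, the relative entropy equals $\E[|f|^2/(2r)+\tr\nabla f-\log\det(I+\nabla f)]$. Each complex eigenvalue $\lambda$ of $\nabla f$ satisfies $|\lambda-\log(1+\lambda)|\le\ell^2$.

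(b) For a fixed vector $v$ and a fixed matrix $B$,
\[
\log\E e^{\langle v,\xi\rangle}=\tfrac12|v|^2,\qquad\log\E e^{|B\xi|^2/(4b^2)}\le\|B\|_F^2/(2b^2).
\]
Apply the Donsker--Varadhan inequality to the conditional law of $\xi$ given $\Xi$, taking $v=\E[\xi\mid\Xi]$ in the first case, and average over $\Xi$.
\end{proof}

\subsection{Averaging out the Brownian bridges}

\begin{proposition}\label{prop:bridge}
Let $Y$ and $\bar Y$ be defined with any deterministic sequence of admissible measures $\mu_n$. For $t_m\le T$,
\[
\|Y_m-\bar Y_m\|^2\le C_T\,d\,(Lh^2+L^4h^4).
\]
\end{proposition}

\begin{proof}
\emph{Interpolation.} We use the Maurey--Pisier rotation. Let $\beta'_n$ be further independent bridges, and let $\E'$ denote integration over them. For $0\le\theta\le\pi/2$, put
\[
\beta_n^\theta=\cos\theta\,\beta_n+\sin\theta\,\beta_n',\qquad\dot\beta_n^\theta=-\sin\theta\,\beta_n+\cos\theta\,\beta_n' .
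\]
These are again independent standard bridges. Define $Y_0^\theta=x_0$ and $Y^\theta_{n+1}=\E'\Psi_{\mu_n}(Y_n^\theta,Z_n,\beta_n^\theta)$. Then $Y^0=Y$ and $Y^{\pi/2}=\bar Y$, and $Y_m^\theta$ is continuously differentiable in $\theta$. It suffices to bound $V_m=\partial_\theta Y_m^\theta$ for each fixed $\theta$.

Write $Q_{n,s}=Q_s(Y_n^\theta,Z_n,\beta_n^\theta)$. Differentiation gives $V_0=0$ and
\[
V_{n+1}=A_nV_n+R_n,\qquad R_n=-h\sqrt{2h}\int\E'\big[H(Q_{n,s})\,\dot\beta_n^\theta(s)\big]\,\mu_n(\dd s).
\]
Here $A_n$, and $S_n$ below, are the matrices of Lemma~\ref{lem:jac} for $H_s=\E'H(Q_{n,s})$. Put $J_m=I$ and $J_n=J_{n+1}A_n$. Then
\[
V_m=\sum_{n<m}J_{n+1}R_n,\qquad\|J_n\|_\op\le e^{3T}.
\]
Lemma~\ref{lem:jac} gives $\|J_n\|_F^2\le(1+6h)\|J_{n+1}\|_F^2-h\tr(J_{n+1}S_nJ_{n+1}^\top)$. Summing over $n$, we obtain the almost sure bound
\begin{equation}\label{eq:energy}
h\sum_{n<m}\tr(J_{n+1}S_nJ_{n+1}^\top)\le C_Td .
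\end{equation}
Let $\mathcal Z_{n+1}=(Z_j,\beta_j)_{j>n}$. The matrix $J_{n+1}$ is a function of $(Y^\theta_{n+1},\mathcal Z_{n+1})$.

\medskip
\emph{An information bound.} Fix $n$ and $s\in(0,1)$. Put
\[
\xi=\frac{\dot\beta_n^\theta(s)}{\sqrt{s(1-s)}},\qquad\Xi=\big(Y_n^\theta,\,Q_{n,s},\,Y_{n+1}^\theta,\,\mathcal Z_{n+1}\big).
\]
We claim that
\begin{equation}\label{eq:info}
(1-s)\,\MI(\xi;\Xi)\le5L^2h^2d .
\end{equation}
The standard Gaussian vector $\xi$ is independent of $(Y_n^\theta,Q_{n,s})$. Moreover, $\mathcal Z_{n+1}$ is independent of $(\xi,Y_n^\theta,Q_{n,s},Y_{n+1}^\theta)$. Hence $\MI(\xi;\Xi)=\MI(\xi;Y^\theta_{n+1}\mid Y^\theta_n,Q_{n,s})$.

Condition on $Y_n^\theta=x$. Then
\[
Y_{n+1}^\theta=x+\sqrt{2h}\,(Z_n+F),\qquad F=F(Z_n,\beta_n)=-\sqrt{h/2}\int\E'g(Q_{n,r})\,\mu_n(\dd r).
\]
Since $g$ is $L$-Lipschitz and $Q_{n,r}$ has covariance $2rhI$,
\[
\|F-\E F\|^2\le L^2h^2d,\qquad|F(z,\beta)-F(\tilde z,\tilde\beta)|\le Lh\big(|z-\tilde z|+\sup_r|\beta(r)-\tilde\beta(r)|\big).
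\]
The process $B(r)=rZ_n+\beta_n^\theta(r)$ is a Brownian motion independent of $\dot\beta_n^\theta$. Set
\[
\zeta=B(1)-B(s),\qquad\tilde B(r)=B(r)-\frac{(r-s)_+}{1-s}\,\zeta,\qquad\omega=(\tilde B,\dot\beta_n^\theta).
\]
Then $\zeta\sim\mathcal N(0,(1-s)I)$ is independent of $\omega$, and $\omega$ determines $\xi$ and $B(s)$. Knowing $B(s)$ is equivalent to knowing $Q_{n,s}$. We also have
\[
Z_n=B(s)+\zeta,\qquad\beta_n(r)=\cos\theta\,\big(B(r)-rB(1)\big)-\sin\theta\,\dot\beta_n^\theta(r).
\]
For fixed $\omega$, changing $\zeta$ by $v$ changes $Z_n$ and each $\beta_n(r)$ by at most $|v|$. So $F$ is $2Lh$-Lipschitz in $\zeta$. Mutual information is at most the average relative entropy with respect to any fixed reference law. By Lemma~\ref{lem:gauss}(a),
\begin{align*}
\MI\big(\xi;Y_{n+1}^\theta\mid B(s)\big)&\le\MI\big(\omega;\zeta+F\mid B(s)\big)\\
&\le\E\,\KL\big(\mathrm{Law}(\zeta+F-\E F\mid\omega)\,\|\,\mathcal N(0,(1-s)I)\big)\le\frac{L^2h^2d}{2(1-s)}+4L^2h^2d .
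\end{align*}
Averaging over $x$ proves \eqref{eq:info}.

\medskip
\emph{The forward part.} Let $r_n=\E[R_n\mid Y_n^\theta,Y_{n+1}^\theta]$. The bridge $\dot\beta^\theta_n$ is centered and independent of $(Y_n^\theta,Z_n,\beta_n^\theta)$, so $\E[R_n\mid Y_n^\theta]=0$. By the Markov property, $\E[r_n\mid\CF_n]=\E[r_n\mid Y^\theta_n]=0$.

Conditioning first on $\Xi$, and using Lemma~\ref{lem:gauss}(b) and \eqref{eq:info}, we get
\[
\big\|\E[H(Q_{n,s})\dot\beta^\theta_n(s)\mid Y_n^\theta,Y_{n+1}^\theta]\big\|^2\le2L^2s(1-s)\,\MI(\xi;\Xi)\le10L^4h^2d .
\]
The left side vanishes for $s\in\{0,1\}$. Thus $\|r_n\|^2\le20L^4h^5d$, and Lemma~\ref{lem:linear} yields
\begin{equation}\label{eq:forward}
\Big\|\sum_{n<m}J_{n+1}r_n\Big\|^2\le C_TL^4h^4d .
\end{equation}

\emph{The backward part.} Since $\mathcal Z_{n+1}$ is independent of $(R_n,Y_n^\theta,Y_{n+1}^\theta)$,
\[
J_{n+1}r_n=\E[J_{n+1}R_n\mid Y_n^\theta,Y_{n+1}^\theta,\mathcal Z_{n+1}].
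\]
For $j>n$, the vector $J_{j+1}(R_j-r_j)$ is a function of $(Y_{n+1}^\theta,\mathcal Z_{n+1})$. The vectors $J_{n+1}(R_n-r_n)$ are therefore orthogonal in $L^2$, and
\[
\Big\|\sum_{n<m}J_{n+1}(R_n-r_n)\Big\|^2\le\sum_{n<m}\|J_{n+1}R_n\|^2 .
\]
The matrix $J_{n+1}H(Q_{n,s})$ is $\Xi$-measurable and has operator norm at most $e^{3T}L$. Also, $J_{n+1}$ does not depend on $\beta_n'$. Jensen's inequality, Lemma~\ref{lem:gauss}(b), \eqref{eq:info} and \eqref{eq:H2} give
\begin{align*}
\|J_{n+1}R_n\|^2&\le2h^3\int\big\|J_{n+1}H(Q_{n,s})\dot\beta_n^\theta(s)\big\|^2\mu_n(\dd s)\\
&\le h^3\int\E\|J_{n+1}H(Q_{n,s})\|_F^2\,\mu_n(\dd s)+C_TL^4h^5d\\
&\le Lh^3\,\E\tr(J_{n+1}S_nJ_{n+1}^\top)+C_T(h^3+L^4h^5)\,d .
\end{align*}
By \eqref{eq:energy}, the sum over $n$ is at most $C_Td(Lh^2+L^4h^4)$. Together with \eqref{eq:forward}, this bounds $\|V_m\|^2$ as required.
\end{proof}

\subsection{Comparison with the diffusion}

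Here we abbreviate $Q_s(x,Z_n,\beta_n)$ to $Q_s(x)$.

\begin{proposition}\label{prop:pred}
Let $\hat Y_0=x_0$ and $\hat Y_{n+1}=\Psi_{\mu_*}(\hat Y_n,Z_n,\beta_n)+M_n$, where $M_n$ is $\CF_{n+1}$-measurable and $\E[M_n\mid\CF_n]=0$. For $t_m\le T$,
\[
\|\hat Y_m-X_{t_m}\|^2+\frac hL\sum_{n<m}\int\big\|g(Q_s(\hat Y_n))-g(Q_s(X_{t_n}))\big\|^2\mu_*(\dd s)\le C_T\Big(L^3h^3D+\sum_{n<m}\|M_n\|^2\Big).
\]
\end{proposition}

\begin{proof}
Let $\varpi$ be the law of $(r,s)$, where $r$ is uniform on $[0,1]$ and, independently, $s=0$ with probability $w$ and $s=r$ otherwise. Its second marginal is $\mu_*$. Put $e_n=\hat Y_n-X_{t_n}$ and
\[
G=g(Q_s(\hat Y_n))-g(X_{t_n+rh}),\qquad G_0=g(\hat Y_n)-g(X_{t_n}),\qquad\varepsilon=Q_s(X_{t_n})-X_{t_n+rh}.
\]
Write $\mathcal G_n=\int\|G\|^2\dd\varpi$ and $\mathcal E_n=\int\|\varepsilon\|^2\dd\varpi$. We have $e_{n+1}=e_n-h\int G\,\dd\varpi+M_n$.

The two arguments of $g$ in $G$ differ by $e_n+\eta$, where $\eta=\varepsilon-shG_0$. By \eqref{eq:coco} and Young's inequality,
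\[
\langle G,e_n\rangle\ge\tfrac1{2L}|G|^2-4|e_n|^2-\big(4+\tfrac L2\big)|\eta|^2 .
\]
Since $L+8\le4L$, it follows that
\[
\|e_{n+1}\|^2\le(1+8h)\|e_n\|^2-\big(\tfrac hL-2h^2\big)\mathcal G_n+4Lh\int\|\eta\|^2\dd\varpi+2\|M_n\|^2 .
\]
On $\{s=0\}$ we have $|G_0|\le|G|+L|\varepsilon|$, so $w\|G_0\|^2\le2\mathcal G_n+2L^2\mathcal E_n$. Therefore
\[
\int\|\eta\|^2\dd\varpi\le2\mathcal E_n+\tfrac23h^2\|G_0\|^2\le\tfrac{25}{12}\mathcal E_n+\frac{\mathcal G_n}{12L^2},
\]
and
\begin{equation}\label{eq:rec}
\|e_{n+1}\|^2+\tfrac h{2L}\mathcal G_n\le(1+8h)\|e_n\|^2+9Lh\,\mathcal E_n+2\|M_n\|^2 .
\end{equation}

On $\{s=r\}$ we have $\varepsilon=\int_0^{rh}(g(X_{t_n+t})-g(X_{t_n}))\,\dd t$. On $\{s=0\}$, which has mass $16L^2h^2$, we have $\varepsilon=X_{t_n}-X_{t_n+rh}$. Thus \eqref{eq:incr} and \eqref{eq:mom} give
\[
\mathcal E_n\le CL^2h^2\big(hd+h^2\|g(X_{t_n})\|^2\big),\qquad Lh\sum_{n<m}\mathcal E_n\le C_TL^3h^3D .
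\]
Sum \eqref{eq:rec} and apply Gr\"onwall's inequality. The claim follows because the integral in its statement is at most $2\mathcal G_n+2L^2\mathcal E_n$.
\end{proof}

\subsection{The variance of the balanced rule}

\begin{proposition}\label{prop:quad}
Let $X\sim\rho$ have finite second moment and let $Z$ be standard Gaussian, with $X,Z,\nu$ independent. Put $\mathcal Q=\int\psi_s(X,Z)\,(\nu-\Leb)(\dd s)$. Then
\begin{equation}\label{eq:crude}
\|\mathcal Q\|^2\le CL^2\big(hd+h^2\|g(X)\|^2\big).
\end{equation}
If $\mathcal I(\rho)<\infty$, then also
\begin{equation}\label{eq:fine}
\|\mathcal Q\|^2\le CLhd+CL^2h^2\big(\|g(X)\|^2+\mathcal I(\rho)\big).
\end{equation}
\end{proposition}

\begin{proof}
Work in the complex Hilbert space $\mathcal H=L^2(\rho\otimes\mathcal N(0,I);\mathbb C^d)$. With $G$ standard Gaussian, let
\[
\psi_s^0(x,z)=\E\,g\big(x+\sqrt{2h}\,(sz+\sqrt{s(1-s)}\,G)\big).
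\]
This is $\psi_s$ without the shift $-shg(x)$. The Lipschitz property and Jensen's inequality give
\begin{equation}\label{eq:holder}
\|\psi_s-\psi_s^0\|_{\mathcal H}\le Lh\|g(X)\|,\qquad\|\psi_s^0-\psi_{s'}^0\|_{\mathcal H}\le L\sqrt{2hd\,|s-s'|}.
\end{equation}
Since $\nu$ has mass one, \eqref{eq:crude} follows.

For \eqref{eq:fine}, it is enough to find on each cell an $\mathcal H$-valued polynomial $p$ of degree less than $k$ with
\begin{equation}\label{eq:poly}
\sup_s\|\psi^0_s-p(s)\|_{\mathcal H}\le C2^{-k}L\sqrt{hd}+Lh\sqrt{\mathcal I(\rho)} .
\end{equation}
Indeed, each $\nu_\Lambda$ is nonnegative, integrates $p$ exactly and is independent of $(X,Z)$, and $2^{-k}\le L^{-1/2}$. On the two end cells a constant polynomial works, by \eqref{eq:holder}.

Consider any other cell. Let $a$ be its left endpoint, $b=\min\{a,1-a\}$ and $a_0=a-b/4$. The cell has length at most $b/16$. Since $b\le a$ and $a+b\le1$,
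\begin{equation}\label{eq:disc}
(a+b/8)^2<a^2+ab/2\le(a-b/4)(a+b)\le a_0 .
\end{equation}
Let $\rho'$ be the law of $X+\sqrt{2ha_0}\,Z$. By convexity, $\mathcal I(\rho')\le\mathcal I(\rho)$. Define an isometry $\Gamma:L^2(\rho')\to\mathcal H$ and the Mehler operator $\mathsf M_\lambda$ by
\[
\Gamma f(x,z)=f(x+\sqrt{2ha_0}\,z),\qquad\mathsf M_\lambda f(x,z)=\E f\big(x,\lambda z+\sqrt{1-\lambda^2}\,G\big).
\]
The operator $\mathsf M_\lambda$ multiplies the $j$th Hermite component in $z$ by $\lambda^j$. It therefore extends to an analytic family of contractions on $\{|\lambda|<1\}$, and it fixes functions of $x$ alone. Comparing means and variances shows that, on the cell,
\begin{equation}\label{eq:factor}
\psi_s^0=\mathsf M_{\lambda(s)}\,\Gamma\,e^{r(s)\Delta}g,\qquad\lambda(s)=s/\sqrt{a_0},\qquad r(s)=(s-a_0)h .
\end{equation}

Next we replace the heat semigroup by one that is self-adjoint in $L^2(\rho')$. On functions with bounded first and second derivatives, the operator $\Delta+\nabla\log\rho'\cdot\nabla$ is symmetric and nonpositive in $L^2(\rho')$. The integration by parts is justified because $\rho'$ has finite second moment and finite Fisher information. Let $\mathcal S$ be the Friedrichs extension, acting componentwise. We have
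\[
\tfrac{\dd}{\dd t}\,e^{(r-t)\mathcal S}e^{t\Delta}g=-e^{(r-t)\mathcal S}\big[(\nabla e^{t\Delta}g)\,\nabla\log\rho'\big],\qquad\|\nabla e^{t\Delta}g\|_\op\le L .
\]
Hence, for $0\le r\le h$,
\begin{equation}\label{eq:duhamel}
\|e^{r\Delta}g-e^{r\mathcal S}g\|_{L^2(\rho')}\le Lh\sqrt{\mathcal I(\rho)} .
\end{equation}

Let $g_0(x,z)=g(x)$, and define
\[
\chi(s)=\mathsf M_{\lambda(s)}\big(\Gamma e^{r(s)\mathcal S}g-g_0\big).
\]
On the complex disc $|s-a|\le b/8$ we have $\operatorname{Re}r(s)>0$ and $|r(s)|\le h$, and $|\lambda(s)|<1$ by \eqref{eq:disc}. So $\chi$ is analytic there. The spectral theorem and the inequality $|e^{-rt}-1|^2\le2|r|t$, valid for $t\ge0$ and $\operatorname{Re}r\ge0$, give
\[
\|e^{r\mathcal S}g-g\|^2_{L^2(\rho')}\le2|r|\int\|H\|_F^2\,\dd\rho'\le2hL^2d .
\]
Also $\|\Gamma g-g_0\|_{\mathcal H}^2\le2hL^2d$. Thus $\|\chi\|_{\mathcal H}\le2L\sqrt{2hd}$ on the disc. By Cauchy's estimates, the Taylor polynomial of $\chi$ of degree $k-1$ at $a$ has error at most $C2^{-k}L\sqrt{hd}$ on $|s-a|\le b/16$.

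By \eqref{eq:factor} and \eqref{eq:duhamel}, $\|\psi_s^0-g_0-\chi(s)\|_{\mathcal H}\le Lh\sqrt{\mathcal I(\rho)}$ on the cell. This proves \eqref{eq:poly}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $t_m\le T$. Apply Proposition~\ref{prop:bridge} conditionally on $(\mu_n)$, and also with the constant sequence $\mu_*$. Apply Proposition~\ref{prop:pred} with $M_n=0$. Together these give
\begin{equation}\label{eq:three}
\|Y_m-\bar Y_m\|^2+\|\bar Y_m^*-Y_m^*\|^2+\|Y_m^*-X_{t_m}\|^2\le C_TD\,(Lh^2+L^3h^3).
\end{equation}

It remains to bound $V_n=\bar Y_n-\bar Y_n^*$. We have
\[
V_{n+1}=A_nV_n+M_n,\qquad M_n=-h\int\psi_s(\bar Y_n^*,Z_n)\,(\mu_n-\mu_*)(\dd s),
\]
where $A_n$ is the average of $\nabla_x\bar\Psi_{\mu_n}$ over the segment from $\bar Y_n^*$ to $\bar Y_n$. The bound on $\|2A-I\|_\op$ in Lemma~\ref{lem:jac} is preserved by averaging. Since $\E\mu_n=\mu_*$, we also have $\E[M_n\mid\CF_n]=0$. So Lemma~\ref{lem:linear} applies.

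Let $\mathcal Q_n=\int\psi_s(X_{t_n},Z_n)(\nu_n-\Leb)(\dd s)$. For a fixed function $f$, one has $\E|\int f\,\dd(\mu_n-\mu_*)|^2\le\int|f|^2\dd\mu_*$. With Jensen's inequality for the bridge, this gives
\begin{equation}\label{eq:Mn}
\|M_n\|^2\le2h^2\|\mathcal Q_n\|^2+2h^2\int\big\|g(Q_s(\bar Y_n^*))-g(Q_s(X_{t_n}))\big\|^2\mu_*(\dd s).
\end{equation}

For the last term, apply Proposition~\ref{prop:pred} to $\hat Y=\bar Y^*$. Its perturbation $\bar\Psi_{\mu_*}(\bar Y_n^*,Z_n)-\Psi_{\mu_*}(\bar Y_n^*,Z_n,\beta_n)$ is conditionally centered and has second moment at most $L^2h^3d$. The last terms of \eqref{eq:Mn} therefore sum to at most
\[
C_TLh\,(L^3h^3D+L^2h^2d)\le C_TL^3h^3D .
\]
For the first term, use \eqref{eq:crude} at the indices with $t_n<1/L$, of which there are at most $2/(Lh)$. At the other indices use \eqref{eq:fine} and $\mathcal I(\rho_{t_n})\le4Ld$. With \eqref{eq:mom}, we obtain
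\[
h^2\sum_{n<m}\|\mathcal Q_n\|^2\le C_T\,(Lh^2d+L^3h^3D).
\]
Hence $\|V_m\|^2\le C_TD(Lh^2+L^3h^3)$. Combined with \eqref{eq:three}, this proves \eqref{eq:main}.

Now let $U-\frac12|x|^2$ be convex. We restart the finite-time estimate, as is done in \cite{WY} for $\mathcal W_2$. Solutions of \eqref{eq:sde} with the same noise contract by the factor $e^{-t}$, and It\^o's formula gives $\sup_t\|X_t\|^2\le CD$. Put $E_n=\|Y_n-X_{t_n}\|$, $\varepsilon_h=\sqrt Lh+(Lh)^{3/2}$ and $n_1=\lceil1/h\rceil$. Applying \eqref{eq:main} from the initial value $Y_n$, with $T=2$, gives
\[
E_{n+i}\le e^{-t_i}E_n+C\varepsilon_h\big(\sqrt D+E_n\big),\qquad0\le i\le n_1 .
\]
Choose $c$ so that $Lh\le c$ implies $e^{-1}+C\varepsilon_h\le\frac12$. Iterating over blocks of $n_1$ steps gives $\sup_nE_n\le C\varepsilon_h\sqrt D$.\qed

\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

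Constants in this subsection may depend on $q$.

\medskip
\noindent\emph{The potentials.} Put
\[
\ell=\tfrac23L\ge2,\qquad\delta=(K_0N)^{-1/2},\qquad\sigma=\sqrt\ell\,\delta,
\]
where $K_0\ge1$ will be fixed below. The condition on $N$ gives
\begin{equation}\label{eq:delta}
\delta^q\ell^{q/2}\le\delta^2,\qquad\ell\delta^2\le1 .
\end{equation}
Fix $\varphi\in C_c^\infty((0,1)^q)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac18,\frac78]^q$. For $a\in[-1,1]^{\mathbb Z^q}$ and $(u,y)\in\R^q\times\R$, define
\[
U_a(u,y)=\frac\ell2|u|^2+y^2+\eta\,\sigma^2\sum_{j\in\mathbb Z^q}a_j\,\varphi(u/\delta-j)\,\sin(y/\sigma).
\]
The small constant $\eta>0$ will depend only on $q$. The summands have disjoint supports. So the Hessian of the last term is $\eta EBE$, where $E=\operatorname{diag}(\sqrt\ell\,I_q,1)$ and $\|B\|_\op\le C$. For small $\eta$,
\[
I\preceq\tfrac12\operatorname{diag}(\ell I_q,2)\preceq\nabla^2U_a\preceq\tfrac32\operatorname{diag}(\ell I_q,2)\preceq LI .
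\]
Also $\nabla U_a(0)=0$.

Let $U$ be the sum of $\lfloor d/(q+1)\rfloor$ such potentials on disjoint blocks of coordinates, plus $x_i^2/2$ for each remaining coordinate. Choose all coefficients $a_j$, in all blocks, as independent uniform signs. A query involves at most one sign in each block, and we reveal that sign to the algorithm. It suffices to show that the mean-square error in each $y$-coordinate, averaged over the signs, is at least $cL/N^2$.

\medskip
\noindent\emph{The influence of one sign.} Fix a block. Let $(u_t,y_t)$ be its solution, and let $(u_t^0,y_t^0)$ be the solution with $a=0$ and the same noise. The processes $u^0$ and $y^0$ are independent Ornstein--Uhlenbeck processes. The perturbation of the drift is at most $C\eta\ell\delta$ in $u$ and at most $\eta\sigma$ in $y$. Variation of constants gives, for every $a$ and every Brownian path,
\begin{equation}\label{eq:close}
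|u_t-u_t^0|\le C\eta\delta,\qquad|y_t-y_t^0|\le\eta\sigma .
\end{equation}

Let $p_t=(p_t^u,p_t^y)$ solve the adjoint equation $\dot p_t=\nabla^2U_a(u_t,y_t)\,p_t$ with $p_1=(0,1)$. Convexity gives $|p_t|\le1$ on $[0,1]$. In reversed time, $p^u$ is damped at rate at least $\ell/2$ and is forced by a term of size at most $C\eta\sqrt\ell$. This gives the first of the bounds
\begin{equation}\label{eq:adjoint}
|p_t^u|\le C\eta/\sqrt\ell,\qquad|p_t^y-e^{-2(1-t)}|\le C\eta .
\end{equation}
The second follows because then $|\dot p_t^y-2p_t^y|\le C\eta$. Differentiating the equation with respect to $a_j$ yields
\[
\partial_{a_j}y_1=-\eta\sigma\int_0^1\Big[p_t^y\,\varphi(u_t/\delta-j)\cos(y_t/\sigma)+\sqrt\ell\;p_t^u\cdot\nabla\varphi(u_t/\delta-j)\sin(y_t/\sigma)\Big]\dd t .
\]
Define the following quantities, which depend on $W$ but not on $a$:
\[
m_j=\int_0^1e^{-2(1-t)}\varphi(u_t^0/\delta-j)\cos(y_t^0/\sigma)\,\dd t,\qquad\Theta_j=\int_0^1\mathbf 1\{u_t^0/\delta\in j+[0,1)^q\}\,\dd t .
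\]
For small $\eta$, \eqref{eq:close} shows that the integrand of $\partial_{a_j}y_1$ vanishes unless $u_t^0/\delta\in j+[0,1)^q$. Thus \eqref{eq:close} and \eqref{eq:adjoint} give, uniformly in $a$,
\begin{equation}\label{eq:influence}
|\partial_{a_j}y_1+\eta\sigma m_j|\le C\eta^2\sigma\,\Theta_j .
\end{equation}

\noindent\emph{Many signs are influential.} Clearly $|m_j|\le\Theta_j$ and $\sum_j\Theta_j=1$. We claim that
\begin{equation}\label{eq:occupation}
\E\sum_j\Theta_j^3\le C_0\delta^4,\qquad\E\sum_jm_j^2\ge c_0\delta^2,
\end{equation}
with $c_0,C_0$ independent of $\eta$ and $K_0$.

The transition density of $u^0$ is at most $C(t^{-q/2}+\ell^{q/2})$. From any starting point, the expected time spent in a given cube of side $\delta$ during a unit interval is therefore at most
\[
\int_0^1\min\big\{1,\,C\delta^q(t^{-q/2}+\ell^{q/2})\big\}\,\dd t\le C\delta^2 ,
\]
by $q\ge3$ and \eqref{eq:delta}. Write $\sum_j\Theta_j^3$ as six times an integral over ordered triples of times, and use the Markov property twice. This proves the first bound in \eqref{eq:occupation}.

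For the second, independence gives
\[
\E\sum_jm_j^2=\int_0^1\!\!\int_0^1e^{2(s+t)-4}\;\E\Big[\sum_j\varphi(u_s^0/\delta-j)\,\varphi(u_t^0/\delta-j)\Big]\;\E\Big[\cos\frac{y_s^0}\sigma\cos\frac{y_t^0}\sigma\Big]\,\dd s\,\dd t .
\]
The last expectation equals
\[
\tfrac12\exp\Big(-\frac{\|y^0_t-y^0_s\|^2}{2\sigma^2}\Big)+\tfrac12\exp\Big(-\frac{\|y^0_t+y^0_s\|^2}{2\sigma^2}\Big),
\]
so the whole integrand is nonnegative. The increments of $u^0$ and $y^0$ have second moments at most $C|t-s|$, uniformly in $\ell$. Since $\sigma\ge\delta$, the last expectation is at least $c$ when $|t-s|\le\delta^2$.

For $s\ge\frac12$, the coordinates of $u_s^0/\delta$ are independent Gaussians of variance at least $\frac12$, by \eqref{eq:delta}. So with probability at least $c$, all their fractional parts lie in $[\frac14,\frac34]$. By Chebyshev's inequality, the event $|u_t^0-u_s^0|>\delta/8$ has at most half that probability if $|t-s|\le c'\delta^2$ with $c'$ small. The integrand is thus bounded below on $\{s\ge\frac12,\ |t-s|\le c'\delta^2\}$. This proves \eqref{eq:occupation}.

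Call $j$ \emph{good} if $|m_j|\ge c_0\delta^2/4$ and $\Theta_j\le K_1\delta^2$, where $K_1=4C_0/c_0$. Let $n_{\rm g}$ be the number of good indices. Then
\[
\sum_jm_j^2\le\frac{c_0\delta^2}4+\frac1{K_1\delta^2}\sum_j\Theta_j^3+K_1^2\delta^4\,n_{\rm g}.
\]
Hence $\E n_{\rm g}\ge c_0/(2K_1^2\delta^2)$. Fix $K_0$ so that $\E n_{\rm g}\ge2N$. Using \eqref{eq:influence}, fix $\eta$ so small that for every good $j$ and every $a$, the derivative $\partial_{a_j}y_1$ has the sign of $-m_j$ and modulus at least $\eta\sigma c_0\delta^2/8$.

\medskip
\noindent\emph{Conclusion.} Let $\mathcal T$ be generated by $W$, the random bits of the algorithm and all revealed signs. Each query point is determined by information already revealed. So, given $\mathcal T$, the unrevealed signs are still independent and uniform. For an unrevealed good index,
\[
\big|\E[a_jy_1\mid\mathcal T]\big|=\frac12\Big|\E\Big[\int_{-1}^1\partial_{a_j}y_1\,\dd a_j\Bigm|\mathcal T\Big]\Big|\ge c\,\sigma\delta^2 .
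\]
At least $n_{\rm g}-N$ good indices are unrevealed, and the estimate $\hat y$ is $\mathcal T$-measurable. Bessel's inequality, applied conditionally on $\mathcal T$, gives
\[
\E|\hat y-y_1|^2\ge c\,\sigma^2\delta^4\,(\E n_{\rm g}-N)\ge c\,\ell\delta^6N\ge cL/N^2 .
\]
Sum over the blocks, and choose signs for which the error is at least half its average.\qed

\subsection{Proof of Proposition~\ref{prop:euler}}

We use the standard Poisson equation method for the leading term of the bias \cite{TT}. Put $\ell=L/3\ge1$ and
\[
V_0(v,y)=v^2+y^2+\eta\cos v\sin y,\qquad V(u,y)=V_0(\sqrt\ell\,u,y).
\]
For $0<\eta\le1$ we have $I\preceq\nabla^2V_0\preceq3I$, so $I\preceq\nabla^2V\preceq LI$. Under the law proportional to $e^{-V_0}$, the covariance of $y$ and $\cos v\sin y$ is positive at $\eta=0$. Fix a universal $\eta>0$ for which it is still positive, and call it $c_1$.

Let $U$ be the sum of $\lfloor d/2\rfloor$ copies of $V$, with $x_d^2/2$ added if $d$ is odd. It suffices to show that the stationary mean of $y$ in one block has bias of modulus at least $cLh$. From now on, $g=\nabla V$ and $\pi\propto e^{-V}$ on $\R^2$.

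Let $\mathcal L=\Delta-g\cdot\nabla$, let $P_t$ be its semigroup, and put $f=y-\pi(y)$. The function $\phi=-\int_0^\infty P_tf\,\dd t$ solves $\mathcal L\phi=f$. All its derivatives of positive order are bounded, since the derivatives of the stochastic flow decay exponentially. The transition operator of either scheme is
\[
P^h=\E\,e^{\tau h\Delta}K_he^{(1-\tau)h\Delta},\qquad K_h\phi(x)=\phi(x-hg(x)),
\]
with $\tau=0$ for LMC and $\tau$ uniform for RSLMC. Taylor expansion gives $P^h\phi=\phi+h\mathcal L\phi+h^2\mathcal A\phi+O(h^3)$, with a remainder of polynomial growth, where
\[
\mathcal A=\tfrac12\mathcal L^2+\big(\E\tau-\tfrac12\big)(\Delta\mathcal L-\mathcal L\Delta)-\tfrac14\nabla|g|^2\cdot\nabla .
\]

For $Lh\le1$, both chains contract by the factor $1-h$ under synchronous coupling. They converge to invariant laws $\pi_h$. These have moments of every order bounded uniformly in small $h$, and they tend to $\pi$ as $h\to0$. Integrating the expansion against $\pi_h$ gives $\pi_h(f)=-h\,\pi(\mathcal A\phi)+o(h)$.

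Now use $\pi\mathcal L=0$, $\Delta f=0$ and $\pi(\partial_yV)=0$. Integration by parts gives
\[
\pi(\mathcal A\phi)=\tfrac14\pi(f|g|^2)=\tfrac14\pi(f\Delta V)=-\tfrac14(\ell+1)\,\eta\,c_1 .
\]
Thus $|\pi_h(f)|\ge cLh$ for $h\le h_0(L)$.\qed

\section{Proof of the main result for the modified algorithm}\label{sec:super}

We use the following extension theorem \cite{ALM}. Suppose that a function $f$ and a vector field $G$ on a set $E\subset\R^d$ satisfy
\begin{equation}\label{eq:jet}
f(y)\ge f(x)+\langle G(x),y-x\rangle+\tfrac1{2L}|G(y)-G(x)|^2,\qquad x,y\in E .
\end{equation}
Then some convex function on $\R^d$ with $L$-Lipschitz gradient has value $f$ and gradient $G$ on $E$.

\begin{proof}[Proof of Theorem~\ref{thm:super}]
The function $f=U+\frac12|x|^2$ is convex, and its gradient is $L$-Lipschitz on $B_{3R}$. For $x,y\in B_R$, the point $z=y-(\nabla f(y)-\nabla f(x))/L$ lies in $B_{3R}$. Hence
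\[
f(x)+\langle\nabla f(x),z-x\rangle\le f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\tfrac L2|z-y|^2 ,
\]
which is \eqref{eq:jet} on $B_R$. So there is a potential $\tilde U$ that satisfies Assumption~\ref{ass:lip} and agrees with $U$ on $B_R$.

Let $\tilde X$ and $\tilde Y$ be the diffusion and the unstopped algorithm for $\tilde U$, with the same randomness. Since $L\ge16$ and $L^2h\le1$, Theorem~\ref{thm:upper} applies and gives
\begin{equation}\label{eq:tilde}
\max_{t_n\le T}\|\tilde Y_n-\tilde X_{t_n}\|\le C\sqrt{Ld}\,h .
\end{equation}
Here and below, $C$ depends only on $T$ and $\sigma_0$.

We next bound the probability of leaving $B_R$. Condition on $(\mu_n)$, and use the notation of Section~\ref{sec:upper} for $\tilde U$. We have
\[
\tilde Y_{n+1}=A_n\tilde Y_n+\sqrt{2h}\,Z_n-h\int\nabla\tilde U(Q_s(0,Z_n,\beta_n))\,\mu_n(\dd s),
\]
where $A_n$ is an average of Jacobians. The last term has $L^2$ norm at most $h(2|g(0)|+L\sqrt{2hd})\le Ch\sqrt d$. By linearity, Lemmas~\ref{lem:jac} and~\ref{lem:linear} give $\|\tilde Y_n\|\le C\sqrt d$.

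The $n$th step is $C\sqrt h$-Lipschitz in the Cameron--Martin norm of the noise on $[t_n,t_{n+1}]$, and products of Jacobians have norm at most $e^{3T}$. By the Cauchy--Schwarz inequality, $\tilde Y_n$ is $C$-Lipschitz in $W$ for the Cameron--Martin norm. The same two properties hold for $\tilde X_{t_n}$, by \eqref{eq:mom} and the one-sided Lipschitz condition.

Since $Lh\le1$, the evaluation points of step $n$ and the values of $\tilde X$ on $[t_n,t_{n+1}]$ have norm at most
\[
C\Big(|\tilde Y_n|+|\tilde X_{t_n}|+\sqrt d+\sup_{r\le h}|W_{t_n+r}-W_{t_n}|\Big).
\]
Let $\mathcal B$ be the event that one of these points, or an iterate, leaves $B_R$ by the last grid time. Gaussian concentration and a union bound over the steps give $\mathbb P(\mathcal B)\le Ch^8$, provided $K=K(T,\sigma_0)$ is large.

Outside $\mathcal B$ we have $X=\tilde X$ and $Y=\tilde Y$. Always $|Y_n|\le R$, and It\^o's formula gives $\E|X_t|^4\le Cd^2$ for $t\le T$. Therefore
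\[
\|(Y_n-X_{t_n})\mathbf 1_{\mathcal B}\|\le C\sqrt{d_h}\;\mathbb P(\mathcal B)^{1/4}\le C\sqrt d\,h .
\]
Combine this with \eqref{eq:tilde} and with $L\le C(K,L_2,\gamma)\,d_h^{\gamma/2}$.
\end{proof}

\section{Conclusion and future work}\label{sec:end}

For $d\ge5$ and small $\epsilon$, following the Langevin diffusion along a given Brownian path costs $\sqrt{Ld}/\epsilon$ gradient evaluations, up to a factor $\log^2L$. The first-order schemes of \cite{WY} are thus optimal in $d$ and $\epsilon$. The optimal dependence on the stiffness is a square root, which LMC and RSLMC do not attain. These statements concern pathwise approximation, and we claim no improvement over the best algorithms for sampling $\pi$ alone.

Several questions remain open. Our bounds match for $N\ge L^2$, and we do not know whether the term $(Lh)^{3/2}$ can be removed at larger stepsizes. We do not know whether RLMC, or some scheme with one gradient per step, attains the factor $\sqrt L$. That would remove the logarithms and the large constant in our number of nodes, which we have not tried to optimize or to test numerically. Finally, Theorem~\ref{thm:lower} does not show that the exponent $(\gamma+2)/4$ is optimal under Assumption~\ref{ass:poly}, because that assumption also limits the stiffness near the origin.

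\end{document}
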